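# Selection of Nodal Homophily Fails and Then Recovers as the Number of Active Features Grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how many homophily effects an $\ell_1$-regularized likelihood can select from one directed network when the $m$ nodal features outnumber the $n$ nodes. For weak effects in the model of Xing, Wang, Wood and Zou (2025), the answer is not monotone in the number $s$ of active effects. Selection is consistent below $n/(2\rho^2\log m)$, where $\rho$ is an explicit constant of the similarity measure. It fails for every tuning parameter between that point and $2n\log m$. It is then consistent again, up to $n^2$ divided by a power of $\log n$. Both thresholds are sharp. Candidate nodal effects can widen the window of failure, and we find its exact upper end in that case too. Unpenalized node intercepts remove the window.

## 1 Introduction

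Network data often come with long lists of nodal features, such as the genres liked by a listener or the keywords used by an author. Each feature can influence ties through the similarity of two nodes, which is nodal homophily, or through the sender or receiver alone, which is a nodal effect. An analyst must decide which of these terms belong in the model.

Dyadic models with reciprocity go back to Holland and Leinhardt (1981). Graham (2017) and Yan et al. (2019) estimate a fixed number of homophily coefficients alongside node-specific parameters. Stein and Leng (2023) select $o(\sqrt n)$ active node-specific parameters by the LASSO, with a fixed number of covariates that are independent across pairs. High-dimensional nodal features are used for testing by Fuchs-Kreiss and Levin (2025), and in a latent space model by Crenshaw et al. (2026). Closest to this article, Xing et al. (2025) give every feature its own homophily, out-edge and in-edge coefficients. They prove oracle properties for an adaptive LASSO when the number of features is fixed.

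Their model raises a question once that number grows. A homophily covariate has one entry for each of the $N=n(n-1)/2$ dyads, but it is built from only $n$ feature values. Is the number of selectable effects governed by $N$ or by $n$? For $N$ independent standard Gaussian rows, Wainwright (2009) finds a single threshold, at $N=2s\log(m-s)$. For products of centered features, Fengler and Jung (2019) prove restricted isometry up to sparsity nearly $n^2$. That result concerns estimation in a linear model, and its covariates lack the additive component that most similarity measures have.

We show that both scales matter. Selection breaks down at order $n/\log m$, resumes at order $n\log m$, and then continues almost to $n^2$. One consequence is that discarding most of the nodes can turn failure into success. The mechanism is related to multiple descent in the risk of interpolators (Liang et al., 2020; Li and Wei, 2021; Hastie et al., 2022). To our knowledge, neither such a window for exact selection nor selection of more homophily effects than nodes has been established for a network likelihood.

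Section 2 describes the model, Section 3 gives the results, and Section 4 concludes. The conditions are collected in the Appendix, and all proofs are in the supplementary material that follows it.

## 2 A Directed Network Model with Many Nodal Features

Let $X=(X_{ij})$ be the adjacency matrix of a directed network without self-loops, and let $v_{ik}$ be feature $k\in[m]$ of node $i\in[n]$. Given the features, the dyads are independent, with
$$\Pr(X_{ij}=x,X_{ji}=x')\propto\exp(\theta_1xx'+h_{ij}x+h_{ji}x'),$$
$$h_{ij}=\theta_2+\sum_{k=1}^m\{\gamma_kw(v_{ik},v_{jk})+\zeta_kg(v_{ik})+\eta_kg(v_{jk})\}.\tag{2.1}$$
These are the dyad probabilities of Xing et al. (2025). We take the $v_{ik}$ to be independent and identically distributed. We center the symmetric similarity $w$ and the function $g$, which changes only the meaning of $\theta_2$.

For independent features $v,v'$, the Hoeffding decomposition is
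$$w(v,v')=a(v)+a(v')+b(v,v'),\qquad a(v)=\mathrm E\{w(v,v')\mid v\},$$
where $b$ has mean zero given either argument. Define
$$\alpha^2=\mathrm Ea^2,\qquad\beta^2=\mathrm Eb^2,\qquad\alpha_g^2=\mathrm Eg^2,\qquad\rho=\frac{2\alpha^2}{2\alpha^2+\beta^2}.$$
Thus $\rho$ is the share of the variance of the similarity that behaves like a nodal effect.

**Example 1 (Binary features).** Let $v\sim\mathrm{Bernoulli}(\wp)$, with $w=1\{v=v'\}$ before centering. Then $\rho=2(1-2\wp)^2/\{1+(1-2\wp)^2\}$. This is positive unless $\wp=1/2$, and it is about $0.78$ at $\wp=0.1$.

**Example 2 (Gaussian similarity).** Let $v\sim\mathcal N(0,1)$, with $w=\exp\{-(v-v')^2\}$ and $g=|v|$ before centering. Then $\alpha^2=21^{-1/2}-1/5$, $\rho=15\alpha^2\approx0.27$ and $\alpha_g^2=1-2/\pi$.

Throughout, the true model contains reciprocity and homophily but no nodal effects. We write $S=\{k:\gamma_k\ne0\}$ and $s=|S|$. The smallest and largest $|\gamma_k|$ on $S$ are $\gamma_{\min}$ and $\gamma_{\max}$. The signs are arbitrary, and may all be positive.

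## 3 Methodology

### 3.1 Regularized Maximum Likelihood Estimation

When $m\ge n$, the out-edge covariates and the intercept are linearly dependent. The maximum likelihood estimator is then not unique, so it cannot supply adaptive weights. We therefore use one weight for each type of effect and minimize
$$-\mathcal L(\theta_1,\theta_2,\gamma,\zeta,\eta)+\lambda\{\|\gamma\|_1+\omega\|\zeta\|_1+\omega\|\eta\|_1\},\tag{3.1}$$
where $\mathcal L$ is the log-likelihood and $\omega\in(0,\infty]$ is fixed. The value $\omega=\infty$ means that nodal effects are not fitted. A minimizer is *correct* if $\operatorname{sgn}\hat\gamma=\operatorname{sgn}\gamma$ and $\hat\zeta=\hat\eta=0$.

Let $\tau=\sqrt s\,\gamma_{\max}+\sqrt{n+s}/n$. The main assumption, Condition (C3), is that $\tau\le(\log n)^{-C_0}$ for an absolute constant $C_0$. Consistency also uses Condition (C4), that $\gamma_{\min}\gg\sqrt{\log n}/n$. We call a deterministic sequence $\lambda$ *admissible* if
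$$\frac{\lambda}{n\sqrt{\log n}}\to\infty,\qquad\lambda\le c_0n^2\gamma_{\min},\qquad\frac{\tau\lambda}{n}\le(\log n)^{-C_0/2}.\tag{3.2}$$
Here $c_0$ is $\beta^2/10$ times the variance of $X_{12}+X_{21}$ at $\gamma=0$. Under (C3) and (C4), the choice $\lambda=\min(n\log n,\,c_0n^2\gamma_{\min})$ is admissible.

### 3.2 Asymptotic Theory

We say that selection *succeeds* at $\lambda$ if, with probability tending to one, the minimizer is unique and correct. It *fails along the whole path* if
$$\Pr(\text{for some }\lambda>0,\text{ some minimizer is correct})\to0.$$
Fix $\delta\in(0,1)$ and put
$$s_-=\frac{n}{2\rho^2\log m},\qquad s_+=2n\log m.$$

**Theorem 1.** *Let $\omega=\infty$, and assume Conditions (C1)–(C3) in the Appendix.*

1. *If $(1+\delta)s_-\le s\le(1-\delta)s_+$, selection fails along the whole path.*
2. *If (C4) holds, and either $s\le(1-\delta)s_-$ or $s\ge(1+\delta)s_+$, selection succeeds at every admissible $\lambda$.*

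The upper threshold does not depend on the similarity measure, the feature distribution, the density or the reciprocity. Inside the window no rule for tuning (3.1) can help, including the network Bayesian information criterion of Xing et al. (2025).

Part 2 reaches $s=n^2/(\log n)^{O(1)}$, which is optimal up to the logarithmic factor. Indeed, there are $2^{n(n-1)}$ networks and at least $2^s$ supports. Hence no procedure identifies a uniformly drawn support with probability above $2^{n(n-1)-s}$.

**Theorem 2.** *Let $\omega<\infty$ and $\kappa=\max\{1,\alpha_g^2/(4\alpha^2\omega^2)\}$, and assume (C1)–(C3).*

1. *If $(1+\delta)s_-/\kappa\le s\le(1-\delta)\kappa s_+$, selection fails along the whole path.*
2. *If (C4) and (C5) hold and $s\ge(1+\delta)\kappa s_+$, selection succeeds at $\lambda=c_0n^2\gamma_{\min}$.*
3. *If (C4) and (C5) hold and $\omega$ exceeds a constant $\omega_0$, then $\kappa=1$, and selection also succeeds at this $\lambda$ for $s\le(1-\delta)s_-$.*

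When $\kappa>1$, the proof exhibits a spurious nodal effect that prevents correct selection. Example 2 with equal weights has $\kappa\approx5$.

An induced subnetwork follows the same model, so the theorems have the following direct consequence. We set $\kappa=1$ when $\omega=\infty$.

**Corollary 1.** *Assume (C1) and (C2), with $s=n$ and $\gamma_k=n^{-5/6}$ on $S$. On the full network, selection fails along the whole path. On the subnetwork of the first $n'=\lfloor n/(3\kappa\log m)\rfloor$ nodes, it succeeds at $\lambda=c_0n'^2\gamma_{\min}$.*

Informally, shrinkage leaves a residual in the degree of each node, and inactive features correlate with these residuals through their additive parts. The vector of degree residuals is close to $\lambda$ times the coefficient vector of a ridge regression with $s$ observations and $n$ parameters; see (S.4). Its squared norm is of order $\lambda^2\min(s/n,n/s)$, which is largest when $s\asymp n$.

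### 3.3 Removing the Window by Node Intercepts

This explanation suggests fitting the degrees exactly. We add $\nu_i+\nu_j$ to $h_{ij}$ in the fitted model, where $\sum_i\nu_i=0$, and leave $\nu$ unpenalized. The effect is similar to preconditioning the LASSO (Jia and Rohe, 2015).

**Theorem 3.** *Under (C1)–(C4), for every $\omega\in(0,\infty]$, selection with node intercepts succeeds at every admissible $\lambda$, with no further restriction on $s$.*

Thus node intercepts can restore consistency even when all their true values are zero.

## 4 Conclusion

Regularized likelihood can select almost as many homophily effects as there are dyads, but it fails in a sharply located window around the number of nodes. The window comes from the additive part of the similarity measure, and node intercepts remove it.

The results are asymptotic. They concern dense networks, independent features and a total signal that is small by a logarithmic factor. We have not determined the lower threshold for small $\omega$, and the failure statements do not cover data-dependent penalty weights.

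## Appendix: Technical Conditions

**(C1)** The $v_{ik}$ are independent with a common fixed law. The function $w$ is bounded, $g(v)$ is sub-Gaussian, and $\alpha,\beta,\alpha_g>0$.

**(C2)** The true $\theta_1,\theta_2$ are fixed, $\zeta=\eta=0$, and $\gamma\neq0$ is deterministic. Also $\max(n,2s)\le m\le n^D$ for a fixed $D$.

**(C3)** $\tau\le(\log n)^{-C_0}$, where $C_0$ is a sufficiently large absolute constant.

**(C4)** $n\gamma_{\min}/\sqrt{\log n}\to\infty$.

**(C5)** $\gamma_{\max}=O(\gamma_{\min})$ and $n\sqrt{n+s}\,\gamma_{\max}^2\le(\log n)^{-C_0}$.

For example, $|\gamma_k|=(\log n)/n$ satisfies (C3)–(C5) for all $s\le n^2(\log n)^{-2C_0-5}$. At $s\asymp n$, and up to logarithms, (C3) allows effects of size $n^{-1/2}$ and (C5) allows $n^{-3/4}$.

## Supplementary Material

We use the primal–dual witness method of Wainwright (2009). The main difficulties are that the rows of the design are dependent, and that the nonlinear fit must be controlled with nearly $n^2$ active coefficients.

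### S1 Notation and Standard Tools

Put $\ell=\log n$, $d=n+s$ and $\sigma_k=\operatorname{sgn}\gamma_k$. Constants $c,C>0$ do not depend on $n$. Unmarked norms are Euclidean or operator norms.

An event is *overwhelming* if its complement has probability smaller than every power of $1/n$. We write $Y\prec y$ if $|Y|\le\ell^{C'}y$ overwhelmingly, uniformly in all indices, with $C'$ absolute. Only finitely many exponents $C'$ occur, and none depends on $C_0$. We choose $C_0$ so large that every quantity $\prec\tau$ is $o(\ell^{-2})$, as is every quantity $\prec\tau\lambda/n$ under (3.2).

Vectors in $\mathbb R^N$ are indexed by dyads $e=\{i,j\}$, with standard basis $\iota_e$. Define $L:\mathbb R^n\to\mathbb R^N$ by $(Lx)_e=x_i+x_j$. Then $L^\top L=(n-2)I+\mathbf 1\mathbf 1^\top$. Let $\Pi$ be the projection onto the range of $L$, and put
$$\|y\|_*=\|L^\top y\|+\|y\|\le C\sqrt n\,\|y\|.$$
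For feature $k$, define $a_k=(a(v_{ik}))_i$, $g_k=(g(v_{ik}))_i$ and $b_k=(b(v_{ik},v_{jk}))_e$. Its homophily covariate is $z_k=La_k+b_k$. The matrices $A,B,Z$ have columns $a_k,b_k,z_k$ for $k\in S$. Note that $\mathrm Eb_kb_k^\top=\beta^2I$, and that $\|g_k\|\le C\sqrt n$ overwhelmingly.

Let $\mathcal U=\operatorname{span}(\mathbf 1)$ for Theorems 1 and 2, and $\mathcal U=\operatorname{range}(L)$ for Theorem 3. Its projection $P_0$ satisfies $\|P_0y\|_\infty\le C\|y\|_\infty$ and $\|P_0\iota_e\|\le C/\sqrt n$. Put $\bar Z=(I-P_0)Z$ and $H=\bar Z^\top\bar Z$.

The set $J$ is always $S$ or $S\setminus\{k\}$. Let $P_J$ be the projection onto $\mathcal V_J=\mathcal U+\operatorname{span}(z_j:j\in J)$, and let $Q_J=I-P_J$. Define $u_J$ by
$$u_J\in\mathcal V_J,\qquad u_J\perp\mathcal U,\qquad z_j^\top u_J=\sigma_j\quad(j\in J).$$
In particular $u_S=\bar ZH^{-1}\sigma$. Objects are set to zero on the events where they are undefined.

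Besides the inequalities of Hoeffding, McDiarmid and Pinsker, we use three facts.

**(a)** For martingale differences $\xi_j$ and $t\ge2$, we have $\|\sum\xi_j\|_{(t)}^2\le(t-1)\sum\|\xi_j\|_{(t)}^2$, where $\|\xi\|_{(t)}=(\mathrm E|\xi|^t)^{1/t}$ (Rio, 2009).

**(b)** Let $y_1,\dots,y_s$ be independent vectors of dimension at most $n^2$, with $\|y_k\|\le\Gamma$ and $\mathrm Ey_ky_k^\top\preceq\chi I$. Then $\|\sum y_ky_k^\top\|\le C(s\chi+\ell^3\Gamma^2)$, except with probability $e^{-\ell^3}$. This follows from the matrix Chernoff bound (Tropp, 2012).

**(c)** Except with probability $e^{-\ell^3}$, the $\min(n,s)$ singular values of $A$ lie within $C(\sqrt{\min(n,s)}+\ell^2)$ of $\alpha\sqrt{\max(n,s)}$ (Vershynin, 2018, Theorem 4.6.1).

Applying (a) to both sums in $b_k^\top y=\sum_j\sum_{i<j}y_{ij}b(v_{ik},v_{jk})$ gives $\|b_k^\top y\|_{(t)}\le Ct\|y\|$. Thus, for fixed $x,y$ and $t\ge2$, except with probability $Ce^{-t}$,
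$$|a_k^\top x|+|g_k^\top x|\le C\sqrt t\,\|x\|,\qquad|b_k^\top y|\le Ct\|y\|.\tag{S.1}$$
In particular $z_k^\top y\prec\|y\|_*$ whenever $y$ is independent of feature $k$.

### S2 The Design

**Lemma 1.** *The following hold except with probability $e^{-c\ell^3}$.*

1. *$\|L^\top B\|\prec\sqrt{nd}$, $\|B\|\le Cn$, and $B^\top(I-\Pi)B=N\beta^2(I+\mathcal E)$ with $\|\mathcal E\|\prec\tau$. Also $H\succeq N\beta^2I/2$, and $\|Q_Jz_k\|^2\ge N\beta^2/2$ for all $k\notin J$.*
2. *$\|u_J\|\le C\sqrt s/n$ and $\|P_J\iota_e\|\le C\sqrt d/n$. For all $y$, $\|P_Jy\|_\infty\le C\|y\|_\infty+C\sqrt s\|y\|/n$.*
3. *$\|u_J\|_*+\|Q_J\iota_e\|_*\le C$. For all $y\perp\mathcal V_J$, $\|y\|_*\le Cn\|y\|/\sqrt d$.*

*Proof.* The vector $L^\top b_k$ has covariance at most $CnI$, and its norm is $\prec n$ by (S.1). Fact (b), after truncation, gives $\|L^\top B\|\prec\sqrt{nd}$. Hence $\|\Pi B\|^2\prec d$.

By McDiarmid's inequality, $\|b_k\|^2-N\beta^2\prec n^{3/2}$. The off-diagonal part of $B^\top B$ is handled by standard decoupling. Fix $F\subset S$ and condition on $B_F$. For $k\in S\setminus F$, the vectors $B_F^\top b_k$ are independent, with covariance at most $\beta^2\|B_F\|^2I$ and norm $\prec n\sqrt s$. By (b),
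$$\|B_F^\top B_{S\setminus F}\|\le C\sqrt s\,\|B\|+\ell^{C'}n\sqrt s.$$
The off-diagonal part is four times the average of these blocks, padded with zeros, over all $F$. By Markov's inequality, the fraction of exceptional $F$ is at most $e^{-c\ell^3}$, outside an event of probability $e^{-c\ell^3}$. Every block has norm at most $CsN$. Therefore
$$\|B^\top B-N\beta^2I\|\le C\sqrt s\,\|B\|+\ell^{C'}n\sqrt d.$$
This gives $\|B\|\le Cn$, and then $\|\mathcal E\|\prec\tau$. The bound on $H$ follows from $H\succeq B^\top(I-\Pi)B$. Applying it to $J\cup\{k\}$ bounds $\|Q_Jz_k\|$.

The entries of $\bar Z$ are bounded, so part 1 gives $\|(P_J-P_0)\iota_e\|\le C\sqrt s/n$ and $\|u_J\|^2\le Cs/N$. Part 2 follows.

For part 3, fix a large constant $C_1$. If $s\le C_1n$, use $\|L\|\le\sqrt{2n}$, $\|L^\top\iota_e\|=\sqrt2$ and part 2. If $s>C_1n$, then (c) and the identity $A_J^\top L^\top=Z_J^\top-B_J^\top$ give
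$$\|L^\top y\|\le C(\|Z_J^\top y\|+\|B^\top y\|)/\sqrt s.$$
This proves the claims for $u_J$ and for $y\perp\mathcal V_J$. For $y=Q_J\iota_e$, use $\|B^\top y\|\le\|B^\top\iota_e\|+\|B\|\|P_J\iota_e\|\le C\sqrt s$. ∎

**Lemma 2.** *We have $\|u_J\|_\infty\prec\sqrt s/n^2$, and hence $\|L^\top u_J\|_\infty\prec\tau$. Moreover, $\|L^\top(u_S-u_J)\|\prec n^{-1/2}$.*

*Proof.* For $J=S\setminus\{k\}$ with $k\in S$, the defining equations give
$$u_S-u_J=(\sigma_k-z_k^\top u_J)\,Q_Jz_k/\|Q_Jz_k\|^2.$$
By (S.1) and Lemma 1(3), both $z_k^\top u_J$ and $(Q_Jz_k)_e=z_k^\top Q_J\iota_e$ are $\prec1$. Thus, except with probability $e^{-c\ell^3}$,
$$\|u_S-u_J\|_\infty\le\ell^{C'}n^{-2}.\tag{S.2}$$
This proves the last claim.

Let $U=(u_S)_e\,1\{H\succeq N\beta^2I/2\}$, and define $U_k$ in the same way with feature $k$ removed. Both are bounded by one. The nodes are exchangeable, so $\mathrm EU$ does not depend on $e$. Since $\mathbf 1^\top u_S=0$, it follows that $\mathrm EU=0$.

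Reveal the features in $S$ one at a time, and take $t=\ell^{3/2}$. As $U_k$ does not involve feature $k$, the $k$th martingale difference of $U$ has $t$th moment norm at most $2\|U-U_k\|_{(t)}$. By (S.2), this is at most $4\ell^{C'}n^{-2}$. Fact (a) and Markov's inequality give $U\prec\sqrt s/n^2$. Finally, (S.2) transfers the bound to $u_J$. ∎

**Lemma 3.** *Let $\mathcal U=\operatorname{span}(\mathbf 1)$ and $r=L^\top u_S$. If $s\asymp n$, then $\|r\|\ge c$ with probability tending to one. Moreover,*
$$\alpha\|r\|=o_P(\ell^{-2})+\{1+o_P(1)\}\times\begin{cases}\rho\sqrt{s/n},&s/n\to0,\\ \sqrt{n/s},&s/n\to\infty.\end{cases}\tag{S.3}$$

*Proof.* Let $G=I-\mathbf 1\mathbf 1^\top/n$ and $\bar A=G\{A+(L^\top L)^{-1}L^\top B\}$. Then $\bar Z=L\bar A+(I-\Pi)B$, so
$$H=(n-2)\bar A^\top\bar A+N\beta^2(I+\mathcal E).$$
With $x=H^{-1}\sigma$ we have $r=(n-2)\bar Ax$. Multiplying $Hx=\sigma$ by $\bar A$ yields
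$$r=(\bar A\bar A^\top+c_nI)^{-1}\bar A(\sigma-N\beta^2\mathcal Ex),\qquad c_n=\frac{N\beta^2}{n-2}\sim\frac{n\beta^2}2.\tag{S.4}$$

Lemma 1 gives $\|\bar A-GA\|\prec\sqrt{d/n}\le\tau\sqrt n$. The entries of $A\sigma/\sqrt s$ are independent and centered, with variance $\alpha^2$ and bounded fourth moments. Hence $\|\bar A\sigma\|=\{1+o_P(1)\}\alpha\sqrt{ns}$.

By (c), the nonzero eigenvalues of $\bar A\bar A^\top$ behave as follows.

- If $s/n\to0$, they are $\{1+o_P(1)\}\alpha^2n$, because $\|(I-G)A\|=O_P(\sqrt s)$.
- If $s/n\to\infty$, they are $\{1+o_P(1)\}\alpha^2s$, as one sees by restricting $A^\top$ to $\mathbf 1^\perp$.
- If $s\asymp n$, they are at most $Cn$.

In each case $\|(\bar A\bar A^\top+c_nI)^{-1}\bar A\|\le C/\sqrt d$ with probability tending to one. Since $\|N\mathcal Ex\|\prec\tau\sqrt s$, the term involving $\mathcal E$ contributes $o_P(\ell^{-2})$. Dividing $\|\bar A\sigma\|$ by the eigenvalues plus $c_n$ proves the lemma. ∎

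**Lemma 4.** *Let $\xi\in\mathbb R^n$ have independent entries with a fixed centered sub-Gaussian law of variance one. Fix $t>0$ and $\epsilon\in(0,1)$, and let $x$ be deterministic with $\|x\|_\infty\le\ell^{-2}$. For large $n$:*

1. *if $2\|x\|^2\log m\le(1-\epsilon)t^2$, then $\Pr(|\xi^\top x|>t)\le m^{-1-c}$;*
2. *if $2\|x\|^2\log m\ge(1+\epsilon)t^2$, then $\Pr(\xi^\top x>t)\ge m^{-1+c}$.*

*Proof.* We have $\log\mathrm Ee^{y\xi^\top x}=\{1+o(1)\}y^2\|x\|^2/2$ whenever $y\|x\|_\infty\to0$. Chernoff's bound with $y=\pm2(\log m)/t$ proves part 1.

In part 2, $\sqrt{\log m}\,\|x\|_\infty/\|x\|\to0$. The same expansion and the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) give $\Pr(\xi^\top x>y\|x\|\sqrt{\log m})=m^{-y^2/2+o(1)}$ for fixed $y>0$. Take $y^2=2/(1+\epsilon)$. ∎

### S3 The Restricted Fit

Let $T_e=X_{ij}+X_{ji}$, $M_e=X_{ij}X_{ji}$ and $\psi(h,\vartheta)=\log(1+2e^h+e^{2h+\vartheta})$. For $h\in\mathcal V_J$ and $\vartheta\in\mathbb R$, define
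$$F_J(h,\vartheta)=\sum_e\{\psi(h_e,\vartheta)-h_eT_e-\vartheta M_e\}+\lambda u_J^\top h.$$
This is the objective restricted to the homophily terms in $J$, with the absolute value of the $j$th coefficient replaced by $\sigma_j$ times that coefficient.

An *array* $p$ assigns to each dyad a point $(p_e^{(1)},p_e^{(2)})$ of the open triangle with vertices $(0,0),(1,0),(2,1)$. This point is the mean of $(T_e,M_e)$ under a unique law of $T_e$. We write $\mathrm{KL}(p\|q)$ for the sum over dyads of the Kullback–Leibler divergences between these laws. A *model array* has the form $q_e=\nabla\psi(h_e,\vartheta)$ with $h\in\mathcal V_J$. An array is *feasible* for $J$ if
$$P_J(T-p^{(1)})=\lambda u_J,\qquad\mathbf 1^\top(M-p^{(2)})=0.$$

Suppose $p$ is feasible. Then $F_J$ equals $\mathrm{KL}(p\|\nabla\psi(h,\vartheta))$ plus a constant, as in the usual duality for information projections (Csiszár, 1975). So $F_J$ is coercive and has a unique minimizer, whose array $\hat p_J$ is feasible. By Pinsker's inequality, every model array $q$ satisfies
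$$c\|p-\hat p_J\|^2\le\mathrm{KL}(p\|\hat p_J)\le\mathrm{KL}(p\|q).\tag{S.5}$$
This bound needs no control of the fitted probabilities near zero or one.

Put $h_J=\theta_2\mathbf 1+\sum_{j\in J}\gamma_jz_j$ and $\mu_J=\partial_h\psi(h_J,\theta_1)$. The noise is $\varepsilon=T-\mu_S$, and the residual is $\hat\varepsilon_J=T-\hat p_J^{(1)}$. Let $p^0$ and $\Sigma$ be the gradient and Hessian of $\psi$ at $(\theta_2,\theta_1)$. Set $K=n^2\gamma_k^2$ when $J=S\setminus\{k\}$, and $K=0$ when $J=S$. Finally, let $\Lambda=\ell^{C_2}n^2\tau/\sqrt s$, where the absolute constant $C_2\ge1$ is chosen at the start of Section S4.

**Lemma 5.** *Overwhelmingly, and simultaneously for all $0\le\lambda\le\Lambda$, the minimizer of $F_J$ exists and*
$$\hat\varepsilon_J=Q_J(T-\mu_J)+\lambda u_J+R_J,\qquad R_J\perp\mathcal V_J,$$
$$\|R_J\|\le\|p-\hat p_J\|\prec\tau\{\sqrt d\,(1+\lambda/n)+\sqrt K\},\tag{S.6}$$
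*for an array $p$ with $\max_e\|p_e-p^0\|\prec\tau$. Also, simultaneously for these $\lambda$ and all $l\notin S$,*
$$|z_l^\top R_S|+|g_l^\top L^\top R_S|\prec\tau(n+\lambda).\tag{S.7}$$

*Proof.* Let $f=P_J(T-\mu_J)-\lambda u_J$, with average entry $\bar f$. Let $\phi$ be the average of $M_e-\partial_\vartheta\psi(h_{J,e},\theta_1)$. Hoeffding's inequality gives
$$\|h_J-\theta_2\mathbf 1\|_\infty\prec\tau,\qquad\|P_J\varepsilon\|_\infty\prec\sqrt d/n,\qquad\phi\prec(1+\sqrt K)/n.$$
Also $\|\mu_S-\mu_J\|_\infty\le C\sqrt K/n$. Lemmas 1(2) and 2 therefore imply
$$\|f\|_\infty+|\phi|\prec\tau,\qquad\|f\|+n|\phi|\prec\sqrt d\,(1+\lambda/n)+\sqrt K.$$

Define $(\bar h',\vartheta')^\top=\Sigma^{-1}(\bar f,\phi)^\top$ and $h'_e=\bar h'+(f_e-\bar f)/\Sigma_{11}$, so that $h'\in\mathcal V_J$. Take
$$p_e=\nabla\psi(h_{J,e},\theta_1)+\Sigma(h'_e,\vartheta')^\top,\qquad q_e=\nabla\psi(h_{J,e}+h'_e,\theta_1+\vartheta').$$
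Then $p^{(1)}=\mu_J+f$, the array $p$ is feasible, and $q$ is a model array. Both are uniformly close to $p^0$, so $\mathrm{KL}(p\|q)\le C\|p-q\|^2$. Taylor's theorem gives $\|p_e-q_e\|\prec\tau(|h'_e|+|\vartheta'|)$. Now (S.5) proves (S.6) with $R_J=p^{(1)}-\hat p_J^{(1)}$. This vector is orthogonal to $\mathcal V_J$ because both arrays are feasible.

For fixed $\lambda$, the vector $R_S$ is independent of feature $l\notin S$. Hence (S.7) follows from (S.1) and Lemma 1(3). By a union bound, it holds on a grid of mesh $n^{-7}$ in $[0,\Lambda]$.

It remains to pass between grid points. Since $\mathrm{KL}(p\|\hat p_S)\le CN$ and $p$ is near $p^0$, the minimizer satisfies $\|\hat h\|_\infty\le CN$. The function $\psi$ is convex with a Lipschitz gradient, so feasibility gives
$$c\|\hat p_S(\lambda)-\hat p_S(\lambda')\|^2\le(\lambda'-\lambda)\,u_S^\top\{\hat h(\lambda)-\hat h(\lambda')\}\le Cn^3|\lambda-\lambda'|.$$
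This extends (S.7) to the whole interval. ∎

The network is not independent of an active feature. The next lemma bounds the cost of that dependence.

**Lemma 6.** *Let $k\in S$ with $K=n^2\gamma_k^2\ge\ell$. Let $y$ be any function of the network and of the features other than $k$. With probability $1-O(n^{-10})$,*
$$|a_k^\top L^\top y|+|g_k^\top L^\top y|\le C\sqrt K\,\|L^\top y\|,\qquad|b_k^\top y|\le CK\|y\|.$$

*Proof.* Let $\Pr_k$ be the joint law of the features and the network when $\gamma_k$ is set to zero. Under this law, $y$ is independent of feature $k$. Given the features, the second moment of $d\Pr/d\Pr_k$ under $\Pr_k$ is
$$\prod_e\exp\{\psi(h_{J,e}+2t_e,\theta_1)-2\psi(h_{J,e}+t_e,\theta_1)+\psi(h_{J,e},\theta_1)\}\le e^{CK},$$
where $J=S\setminus\{k\}$ and $t_e=\gamma_kz_{k,e}$. By the Cauchy–Schwarz inequality, $\Pr(\cdot)\le e^{CK}\Pr_k(\cdot)^{1/2}$. Apply (S.1) under $\Pr_k$, with $t$ a large multiple of $K$. ∎

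We will apply this lemma $O(n^4)$ times, so all its conclusions hold together with probability tending to one.

At the minimizer of $F_S$, the likelihood scores of $\gamma_l$ and of $(\zeta_l,\eta_l)$ are respectively
$$z_l^\top\hat\varepsilon_S\quad\text{and}\quad\tfrac12(g_l^\top L^\top\hat\varepsilon_S\pm Y_l),\qquad Y_l=\sum_{i<j}(g_{l,i}-g_{l,j})(X_{ij}-X_{ji}).\tag{S.8}$$
Each $X_{ij}-X_{ji}$ has mean zero given $T$ and the features.

### S4 Proofs of Theorems 1(1) and 2(1)

**Step 1: large $\lambda$.** The fit with only $\theta_1,\theta_2$ exists overwhelmingly, and its residual is $(I-P_0)T$. For $k\in S$ and $J=S\setminus\{k\}$, write $T=\varepsilon+(\mu_S-\mu_J)+\mu_J$. Hoeffding's inequality gives $\|(I-P_0)\mu_J\|\prec n\tau$. Together with (S.1), it then gives
$$z_k^\top(I-P_0)T\prec n+n^2\gamma_{\max}+n^{3/2}\tau.$$
Since $s\le n\ell^2$ in the window, we can choose $C_2$ so that these scores are all below $\Lambda$ in absolute value. This choice does not use Lemma 5.

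For $\lambda>\Lambda$, this fit is therefore the unique minimizer of (3.1) among models using only the homophily terms in $S$. So no minimizer is correct.

**Step 2: inactive features with large drift.** For $\lambda\le\Lambda$, a correct minimizer is stationary for $F_S$, and hence is the minimizer of $F_S$. Its inactive homophily scores must be at most $\lambda$, and its nodal scores at most $\omega\lambda$. It suffices to find one score that violates its bound for all $\lambda\le\Lambda$.

Pass to a subsequence on which $s/n$ converges in $[0,\infty]$. By Lemma 3, with probability tending to one,
$$2\kappa\alpha^2\|r\|^2\log m\ge1+\delta/2.$$
If $\kappa=1$, call $l\notin S$ *exceptional* when $a_l^\top r>1+c$. If $\kappa>1$, call it exceptional when $g_l^\top r>2\omega(1+c)$. Given the active features, these are at least $m/2$ independent events. For small $c$, Lemmas 2 and 4 show that the number of exceptional indices tends to infinity in probability.

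We have $b_l^\top u_S\prec\tau$. By (S.7), uniformly in $l\notin S$ and $\lambda\le\Lambda$, the relevant score is
$$\xi_l+\lambda a_l^\top r+o(n+\lambda),\qquad\xi_l=z_l^\top Q_S\varepsilon,$$
in the first case. In the second case it is
$$\xi_l+\tfrac12\lambda g_l^\top r+o(n+\lambda),\qquad\xi_l=\tfrac12(g_l^\top L^\top Q_S\varepsilon+Y_l).$$
So one exceptional index with $\xi_l\ge cn$ violates its bound for all $\lambda\le\Lambda$.

**Step 3: the noise.** Given all the features, $\xi_l$ is a sum of independent centered dyad terms. The following hold overwhelmingly for all distinct $l,l'\notin S$.

- Every term is bounded by a power of $\ell$, by (S.1) and $\|Q_S\iota_e\|_*\le C$.
- The conditional variance is of order $n^2$. In the first case this follows from Lemma 1(1). In the second case, $Y_l$ is uncorrelated with $\varepsilon$ and $\sum_{i<j}(g_{l,i}-g_{l,j})^2\asymp n^2$.
- The conditional covariance of $\xi_l$ and $\xi_{l'}$ is $\prec n^{3/2}$, by (S.1). Indeed, it equals $z_{l'}^\top y$ with $\|y\|\le Cn$, or $g_{l'}^\top x$ with $\|x\|\le Cn^{3/2}$, where $x$ and $y$ do not involve feature $l'$.

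Fix $j_0$ and take the first $j_0$ exceptional indices, which are determined by the features. By the Lindeberg theorem, their standardized $\xi_l$ converge jointly to independent standard normal variables. The probability that none exceeds one tends to $\Phi(1)^{j_0}$, where $\Phi$ is the normal distribution function. Since $j_0$ is arbitrary, the proof is complete. ∎

### S5 Proofs of Theorems 1(2), 2(2), 2(3) and 3

Under (C4) and (C5), the choice $\lambda=c_0n^2\gamma_{\min}$ is admissible, because $n\gamma_{\max}\tau\le2n\sqrt d\,\gamma_{\max}^2$. For Theorem 2(3) we take $\omega_0\ge\alpha_g/(2\alpha)$, so that $\kappa=1$.

We show that the minimizer of $F_S$ has signs $\sigma$, and that all inactive scores are strictly within their bounds. It then minimizes the full objective. By strict convexity of the negative log-likelihood in $(\theta_1,(h_{ij}))$, all minimizers have the same fitted values and scores. The strict inequalities and $H\succ0$ then give uniqueness.

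The statements below hold uniformly in $k$ with probability tending to one. For every $k\in[m]$ we write $J=S\setminus\{k\}$.

**Step 1: inactive features.** In Theorems 1 and 2, Lemmas 2 and 3 give
$$2\kappa\alpha^2\|L^\top u_J\|^2\log m\le1-\delta/3.$$
In Theorem 3, $L^\top u_J=0$. In all cases $u_J$ is independent of feature $k$, and $b_k^\top u_J\prec\tau$. Lemmas 2 and 4 and a union bound over $k\in[m]$ yield
$$|z_k^\top u_J|\le1-c,\qquad|g_k^\top L^\top u_J|\le\frac{(1-c)\alpha_g}{\alpha\sqrt\kappa}\le2(1-c)\omega.\tag{S.9}$$
By Hoeffding's inequality given the features,
$$|z_k^\top Q_J\varepsilon|+|g_k^\top L^\top Q_J\varepsilon|+|Y_k|\le Cn\sqrt\ell=o(\lambda).\tag{S.10}$$
With (S.7), this puts all scores of features $k\notin S$ strictly within their bounds.

**Step 2: signs.** Let $k\in S$. We first claim that
$$|z_k^\top R_J|\le\ell^{C'}\tau\lambda\sqrt K=o(n\sqrt K).\tag{S.11}$$
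If $K\ge d$, this follows from (S.6), $\lambda\ge n$ and the Cauchy–Schwarz inequality. If $K<d$, then (S.6) and Lemma 1(3) give
$$\|R_J\|\prec\tau\lambda\sqrt d/n,\qquad\|L^\top R_J\|\prec\tau\lambda.\tag{S.12}$$
In this case $Kd\le4n^2$: use $d\le2n$ when $s\le n$, and $Ks\le n^2$ when $s>n$. The vector $R_J$ is a function of the network and the features in $J$, so Lemma 6 gives (S.11).

By Taylor's theorem, $\|\mu_S-\mu_J-\Sigma_{11}\gamma_kz_k\|_\infty\prec\tau|\gamma_k|$. Hence
$$t_k:=z_k^\top\hat\varepsilon_J=\Sigma_{11}\gamma_k\|Q_Jz_k\|^2+\lambda z_k^\top u_J+o(n\sqrt K).$$
Recall that $\|Q_Jz_k\|^2\ge N\beta^2/2$ and $\lambda\le\Sigma_{11}\beta^2n\sqrt K/10$. With (S.9), we obtain
$$\lambda<\sigma_kt_k\le Cn\sqrt K.\tag{S.13}$$

At the minimizer of $F_J$, the only nonzero partial derivative of $F_S$ is in the coefficient of $z_k$, and it equals $\lambda\sigma_k-t_k$. By convexity,
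$$0>\min F_S-\min F_J\ge(\lambda-\sigma_kt_k)\,\sigma_k\hat\gamma_k.$$
Therefore $\sigma_k\hat\gamma_k>0$, which proves Theorem 1(2). It also proves Theorem 3, because there $L^\top\hat\varepsilon_S=0$, so every nodal score is $\pm Y_k/2=o(\lambda)$.

**Step 3: nodal scores of active features.** Assume (C5) and let $k\in S$. Then $\lambda\asymp n\sqrt K$, $dK^2=o(n^2)$ and $K\le\sqrt n$. We show that removing feature $k$ changes the residual by $O(\sqrt K)$.

Let $c_1$ be one third of the distance from $p^0$ to the boundary of the triangle. Call $e$ *bad* if $\|\hat p_{J,e}-p^0\|>c_1$. By (S.6) and (3.2), $\|p-\hat p_J\|^2=o(d)$, so at most $d$ dyads are bad. The space
$$\mathcal W=\mathcal V_J+\operatorname{range}(L)+\operatorname{span}(\iota_e:e\text{ bad})$$
has dimension at most $2d$, and it is determined by the network and the features in $J$.

Let $b'$ be the projection of $b_k$ onto $\mathcal W^\perp$. Apply Lemma 6 to an orthonormal basis of $\mathcal W$, and to the projections of all the $\iota_e$ onto $\mathcal W^\perp$. This gives
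$$\|b_k-b'\|^2\le CdK^2=o(n^2),\qquad\|b'\|_\infty\le CK.$$
Thus $\|b'\|\ge cn$. Put $\Delta=(t_k-\lambda\sigma_k)b'/\|b'\|^2$. By (S.13), $\|\Delta\|\le C\sqrt K$ and $\|\Delta\|_\infty\le CK^{3/2}/n\to0$.

The vector $\Delta$ vanishes on bad dyads, is orthogonal to $\mathcal V_J$, and satisfies $z_k^\top\Delta=t_k-\lambda\sigma_k$. So $\hat p_J+(\Delta,0)$ is a feasible array for $S$. Its divergence from the model array $\hat p_J$ is at most $C\|\Delta\|^2$. By (S.5), $\|\hat\varepsilon_S-\hat\varepsilon_J\|\le C\sqrt K$.

Now write
$$\hat\varepsilon_S=Q_J\varepsilon+\lambda u_J+R_J+y,\qquad y=\hat\varepsilon_S-\hat\varepsilon_J+Q_J(\mu_S-\mu_J).$$
Here $y\perp\mathcal V_J$ and $\|y\|\le C\sqrt K$. Lemma 1(3) gives $|g_k^\top L^\top y|\le C_3\lambda\sqrt{n/d}$, where $C_3$ does not depend on $\omega$. Lemma 6, (S.12) and (3.2) give $|g_k^\top L^\top R_J|\le\ell^{C'}\sqrt K\,\tau\lambda=o(\lambda)$. By (S.8)–(S.10), both nodal scores of feature $k$ are at most
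$$\lambda\Big\{\frac{(1-c)\alpha_g}{2\alpha\sqrt\kappa}+C_3\sqrt{n/d}+o(1)\Big\}$$
in absolute value. In Theorem 2(2), $n/d\to0$, so this is below $\omega\lambda$. In Theorem 2(3), it is below $\omega\lambda$ once $\omega>\omega_0=\alpha_g/(2\alpha)+C_3$. ∎
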